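# How Far Can DP-Muon Be Improved? Linear-in-Dimension Lower Bounds for Private Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-Muon reaches gradient norm $\tau$ from $n$ examples in dimension $d$ once $n\varepsilon\gtrsim R\sqrt d\,\kappa$, up to logarithms. Here $R$ measures the gradient variance and $\kappa$ the initial gradient scale, both relative to $\tau$. Lower bounds from mean estimation grow only as $\sqrt d$ and leave open whether the factor $\kappa$ can be removed. We show that it can be traded for a second factor $\sqrt d$, and that stochastic gradient methods cannot avoid this price. For every fixed $\gamma>0$ and $\varepsilon\lesssim1/\log d$, every $(\varepsilon,\delta)$-private algorithm that sees the unordered per-example gradients at all points needs $n\varepsilon=\widetilde\Omega(R\min\{d,\kappa^{1-\gamma}\})$. This allows unlimited queries, arbitrary aggregation, and hidden iterates. For $d\le\kappa^{1-\gamma}$, a purely private algorithm matches the bound. For algorithms that see only the averaged clipped gradient, the same construction gives $\widetilde\Omega(R\min\{d,\sqrt d\,\kappa^{1-\gamma}\})$, which is nearly tight in every dimension. Both results hold in the spectral, sign, and Euclidean geometries.

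## 1 Introduction

Gaponov et al. (2026) analyze DP-Muon, which clips per-example gradients, adds Gaussian noise, and orthogonalizes the momentum. They assume only a smooth objective and bounded centered gradient variance. With a tuned clipping threshold, their guarantee decays as $(\sqrt d/(n\varepsilon))^{1/3}$.

Several ideas might improve this rate. One could clip adaptively, replace the mean by a robust statistic, correlate the noise, or release only the final model. One could also spend unlimited computation. The lower bound of Arora et al. (2023) does not distinguish finding a stationary point from estimating a single gradient, so it leaves room for all of these.

We prove a lower bound that covers them simultaneously. It limits neither the number of gradient evaluations nor the way privacy is established.

**Key observation: a short answer can depend on many estimates.** Hide a vertex $o$ in a regular tree, and let adjacent vertices correspond to nearly adjacent datasets. No private algorithm can name a vertex near $o$. Almost every neighbor of $o$ is farther from the answer than $o$ is, so the answer reveals which of the two was the input.

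On the other hand, $o$ can be located from its images under $O(k^2)$ random maps into other trees, each of which shrinks distances by a factor $k$. These images can be located one at a time, recursively, in the same coordinates. We turn this recursion into a smooth objective in dimension $d$. Its stationary points locate $o$, although its gradients change by only about $1/d$ when $o$ moves.

**Contributions.**

- **A linear lower bound.** Stochastic gradient methods need $n\varepsilon=\widetilde\Omega(Rd)$ once $d\le\kappa^{1-\gamma}$ (Theorem 1). In this regime, approximate privacy saves at most logarithmic factors over pure privacy.
- **A nearly tight bound in every dimension.** Among methods that use only the averaged clipped gradient, the better of DP-Muon and an exponential mechanism is optimal up to $\kappa^\gamma$ and logarithms (Theorem 2).
- **Optimal rates for large datasets.** For stochastic gradient methods, the optimal rate is $\sqrt{d/(n\varepsilon)}$ under bounded variance and $d/(n\varepsilon)$ for Lipschitz, smooth losses, up to logarithms (Corollary 1).

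## 2 Setup and Algorithm

A dataset consists of differentiable functions $f_1,\dots,f_n$ on $\mathbb R^d$, with mean $f$. Privacy means $(\varepsilon,\delta)$-differential privacy of the final output under replacement of one function.

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. Let $\rho_1,\rho_2$ be the best constants in $\|v\|_\star\le\rho_1\|v\|_2$ and $\|v\|_2\le\rho_2\|v\|_\star$. The norm is *balanced* if $\mathbb E\|Z\|_\star\ge\rho_1\sqrt d/2$ for standard Gaussian $Z$. The spectral, $\ell_\infty$, and $\ell_2$ norms are balanced.

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ and $f(0)-\inf f\le\Phi_0$.

**Assumption 2.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma^2$ for all $x$.

A mechanism is *$\tau$-accurate* if, under these assumptions, its output satisfies $\|\nabla f(\hat x)\|_\star\le\tau$ with probability at least $2/3$. Put
$$R=(\rho_1\sigma/\tau)^2,\qquad \kappa=\sqrt{L\Phi_0}/\tau .$$

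**Definition 1.** A mechanism is *anonymous* if its output law depends only on the map sending each $x$ to the multiset $\{\nabla f_1(x),\dots,\nabla f_n(x)\}$. It is *averaged* if, for some fixed threshold $c$, its output law depends only on the field
$$\mu_c(x)=\frac1n\sum_i\operatorname{clip}_c(\nabla f_i(x)),\qquad \operatorname{clip}_c(v)=v\min\{1,c/\|v\|_2\}.$$

Every method that draws a fresh uniform or Poisson batch of gradients at each query point is anonymous. This includes DP-SGD, DP-Adam, and DP-Muon at every batch size. Their full-batch versions are averaged.

Corollary 1 of Gaponov et al., with $c\asymp\rho_1\sigma^2/\tau$, shows that a random iterate of DP-Muon is $\tau$-accurate with
$$n\varepsilon=\widetilde O(R\sqrt d\,\kappa),\tag{1}$$
provided $\kappa\ge1$ and $\tau^2\le\rho_1\sigma^2/\rho_2$. A standard use of the exponential mechanism (McSherry and Talwar, 2007) gives a second upper bound.

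**Algorithm 1 (selection from a net).**

1. Set $t=\tau/\rho_1$ and $c=1600\sigma^2/t$.
2. Take a smallest Euclidean net $\mathcal N$ of mesh $t/(200\rho_2^2L)$ in the ball of radius $200\Phi_0/t$.
3. Return $x\in\mathcal N$ with probability proportional to $\exp(-n\varepsilon\|\mu_c(x)\|_2/(4c))$.

**Proposition 1.** *Algorithm 1 is averaged and $(\varepsilon,0)$-private. For $R\ge1$, it is $\tau$-accurate when $n\varepsilon\ge CRd\log(2+\rho_1\rho_2\kappa)$, where $C$ is absolute.*

*Proof.* The score has sensitivity $2c/n$, which gives privacy.

Write $g=\nabla f(x)$ and $a=c/\max\{c,\|g\|_2\}$. Lemma 1 of Gaponov et al. provides $\lambda\in[a/4,2a]$ with $\|\mu_c(x)-\lambda g\|_2\le16\lambda\sigma^2/c=\lambda t/100$. Hence $\|\mu_c(x)\|_2\le t/25$ if $\|g\|_2\le t/100$, and $\|\mu_c(x)\|_2\ge t/5$ if $\|g\|_2>t$.

A minimizer of $f+(t/200)\|\cdot\|_2$ lies in the ball and has gradient norm at most $t/200$. Since $f$ is $\rho_2^2L$-smooth in the Euclidean norm, some net point has $\|g\|_2\le t/100$. The failure probability is therefore at most $|\mathcal N|e^{-n\varepsilon t/(25c)}$, and $\log|\mathcal N|=O(d\log(2+\rho_1\rho_2\kappa))$. ∎

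## 3 Theory: How Much Can Be Gained

### 3.1 Lower bounds

Fix $\gamma\in(0,1)$, and let $C$ be a sufficiently large constant depending only on $\gamma$. In both theorems the norm is balanced and
$$d,\kappa\ge C,\qquad R,\ n\varepsilon\ge C\log^3d,\qquad \delta\le\varepsilon/10 .$$

**Theorem 1.** *If $\varepsilon\le1/(C\log d)$, every $\tau$-accurate, $(\varepsilon,\delta)$-private anonymous mechanism satisfies*
$$n\varepsilon\ \ge\ \frac{R\,\min\{d,\kappa^{1-\gamma}\}}{C\log^4d}.$$

**Theorem 2.** *If $\varepsilon\le1$, every $\tau$-accurate, $(\varepsilon,\delta)$-private averaged mechanism, at any clipping threshold, satisfies*
$$n\varepsilon\ \ge\ \frac{R\,\min\{d,\sqrt d\,\kappa^{1-\gamma}\}}{C\log^2d}.$$

Theorem 2 nearly matches the smaller of (1) and Proposition 1. The better algorithm changes at $d\approx\kappa^2$.

**Corollary 1.** *Let $d\ge C$, $\varepsilon\le1/(C\log d)$, and $\delta\le\varepsilon/10$. Consider a $\tau$-accurate, $(\varepsilon,\delta)$-private anonymous mechanism.*

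*(i) For a balanced norm, if $n\varepsilon\ge d^{3+\gamma}\max\{1,\rho_1^2\sigma^2/(L\Phi_0)\}$, then*
$$\tau\ge\frac{\rho_1\sigma}{C\log^2d}\sqrt{\frac d{n\varepsilon}}.$$

*(ii) Suppose instead that the norm is Euclidean, and that privacy and accuracy are required only for $G$-Lipschitz, $L_1$-smooth losses $f_i$ with $f(0)-\inf f\le\Phi_0$. If $n\varepsilon\ge d^{3+\gamma}\max\{1,G^2/(L_1\Phi_0)\}$, then*
$$\tau\ge\frac{Gd}{Cn\varepsilon\log^3d}.$$

Algorithm 1 matches (i) up to logarithms. With $c=G$, so that clipping is inactive, it also matches (ii).

**Proof sketch.** We embed a tree in Euclidean space and surround the image of a ball about $o$ with a smooth potential, which we call a tube. A tube has no spurious stationary points inside it. Different examples carry tubes for balls of different radii. Near any fixed point, moving $o$ merely shifts this list of radii, so the multiset of gradients barely changes.

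Far from a tube, its gradient vanishes. There, a recursive solver supplies a nonzero gradient. With $I$ levels, the construction has sensitivity about $k^{-I}$, dimension about $k^I$, and objective gap $(O(k^2))^I$. Full proofs are in Appendices A–C.

### 3.2 Comparison with existing guarantees

| Work | Bound | Mechanisms | Gradient assumption | $n\varepsilon$, up to logarithms |
|---|---|---|---|---|
| Gaponov et al. (2026) | upper | DP-Muon | centered variance | $R\sqrt d\,\kappa$ |
| Proposition 1 | upper | averaged | centered variance | $Rd$ |
| Arora et al. (2023) | lower | all | Lipschitz, smooth | $(G/\tau)\sqrt d$ |
| **Theorem 1** | lower | anonymous | centered variance | $R\min\{d,\kappa^{1-\gamma}\}$ |
| **Theorem 2** | lower | averaged | centered variance | $R\min\{d,\sqrt d\,\kappa^{1-\gamma}\}$ |
| **Corollary 1(ii)** | lower | anonymous | Lipschitz, smooth | $(G/\tau)d$ for small $\tau$ |

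For convex Lipschitz, smooth losses, Arora et al. attain the rate $\sqrt d/(n\varepsilon)$. Corollary 1(ii) shows that anonymous mechanisms lose a further factor $\sqrt d$ without convexity.

Lowy et al. (2024) attain $d^{2/3}/(n\varepsilon)$ when an approximate global minimizer lies in a known set of constant diameter. For anonymous mechanisms, Corollary 1(ii) shows that such a rate is impossible without the diameter assumption.

## 4 Related Work

**Private lower bounds.** The closest result is the bound of Arora et al., which reduces to mean estimation and fingerprinting codes (Bun et al., 2014). They also argue informally that privatizing individual queries is a barrier to faster rates. Menart and Nikolov (2025) prove query lower bounds for convex optimization with private oracles. Linear dependence on $d$ is known for nonconvex *excess risk* (Ganesh et al., 2023), but hardness of global minimization does not imply hardness of stationarity.

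**Hidden iterates and Muon.** Hiding iterates improves privacy for convex losses (Altschuler and Talwar, 2022) but need not do so for nonconvex DP-SGD (Annamalai, 2024). Those results concern a fixed algorithm. The lower bounds for Muon's geometry by Hübler et al. (2026) and Zhang and Lin (2026) count non-private queries.

**Borrowed ideas.** The obstruction to locating a vertex is the non-amenability of trees, as in Willett (2011). Our parity embedding, and the idea of combining this obstruction with a Euclidean embedding, are inspired by Arzhantseva et al. (2012). The random maps are tree-indexed Markov chains (Benjamini and Peres, 1994). The tubes adapt the regularization of Lasry and Lions (1986), and smooth gating is familiar from Carmon et al. (2020). We use rare large examples as in Barber and Duchi (2014), and a two-dataset version of the clipping example of Koloskova et al. (2023).

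## 5 Conclusion and Limitations

For large datasets, the exponent $1/3$ in the DP-Muon guarantee can be improved to $1/2$. Stochastic gradient methods can achieve this only by replacing $\sqrt d$ with $d$.

Our bounds do not cover mechanisms that follow one example across different points, such as per-example error feedback. We do not determine the optimal rate among all private mechanisms. Theorem 1 requires $\varepsilon\lesssim1/\log d$ and leaves a gap when $d>\kappa$. The constants are large, and Algorithm 1 takes exponential time.

## A Prerequisites

**Group privacy.** If $\delta\le\varepsilon/10$ and $\mathcal D,\mathcal D'$ differ in at most $1/\varepsilon$ entries, then every event $E$ satisfies
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e\,\mathbb P(\mathcal M(\mathcal D')\in E)+\tfrac15.\tag{2}$$

**Reduction to the Euclidean norm.** Let $M$ be the mean of $\|\cdot\|_\star$ on the Euclidean unit sphere. Milman's theorem gives a subspace of dimension $\Omega(dM^2/\rho_1^2)$ on which $\|\cdot\|_\star\ge\frac M2\|\cdot\|_2$. For a balanced norm, $M\ge\rho_1/2$.

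Extend losses on this subspace to $\mathbb R^d$ by orthogonal projection. Since $\|x\|_2\le\rho_1\|x\|$, Euclidean smoothness $L/\rho_1^2$ implies smoothness $L$. A $\tau$-accurate mechanism thus gives Euclidean accuracy $4\tau/\rho_1$ on the subspace. This preserves both mechanism classes and changes $d,R,\kappa$ by constant factors. All norms below are Euclidean.

**Trees.** Let $\mathbb T$ be the infinite 20-regular tree, with edges viewed as unit segments. Write $|vw|$ for distance and $B(o,r)$ for a closed ball. A small absolute constant $\eta$ is fixed after Lemma 1. A continuous map $p$ from $\mathbb T$ to Euclidean space is *$\ell$-faithful* on a ball if, for all $v,w$ in it,
$$\bigl|\,\|p(v)-p(w)\|^2-|vw|/\ell\,\bigr|\le\eta .$$

## B The Hard Instance

### B.1 Tubes

Let $p$ be $\ell$-faithful on $B(o,4\ell)$. Its *core* is $\mathcal C=p(B(o,\ell))$. For $r\in[\ell,(1+\eta)\ell]$, define
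$$V_{o,r}(u)=\min_\nu\Bigl\{3\|u-\bar p\|^2+\iint\Gamma\,d\nu\,d\nu+\int\frac{(|ov|-r)_+}{\ell}\,d\nu(v)\Bigr\}.$$
Here $\nu$ ranges over probability measures on $B(o,4\ell)$, $\bar p=\int p\,d\nu$, and
$$\Gamma(v,w)=\|p(v)-p(w)\|^2-1+e^{-|vw|/\ell}.$$
We have $\Gamma\ge-\eta$, and testing point masses gives $-\eta\le V_{o,r}(u)\le3\operatorname{dist}(u,\mathcal C)^2$.

**Lemma 1.** *There are an absolute $b\in(0,1/10)$ and a universal nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following hold whenever $\eta\le b/10$.*

*(a) $\nabla V_{o,r}$ is 12-Lipschitz, $0\le V_{o,\ell}-V_{o,r}\le\eta$, and $\|\nabla V_{o,r}-\nabla V_{o,\ell}\|\le10\sqrt\eta$.*

*(b) If $V_{o,r}(u)\le5b$, then $\|\nabla V_{o,r}(u)\|\le1$. Moreover, every minimizer is supported on points $v\in B(o,2\ell)$ with $\|u-p(v)\|\le1/10$.*

*(c) Let $\theta\in[\eta,1]$ and $\operatorname{dist}(z,\mathcal C)\le\theta$. If*
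$$\|\lambda\nabla V_{o,\ell}(u)+\lambda'(u-z)\|\le\theta(\lambda+\lambda')$$
*for some $\lambda,\lambda'\ge0$, not both zero, then $\operatorname{dist}(u,\mathcal C)\le\omega(\theta)$.*

*Proof.* Rescale the tree so that $\ell=1$.

(a) The kernel $e^{-|vw|}$ is positive semidefinite, being the probability that unit-rate Poisson cuts do not separate $v$ from $w$. After adding $6\|u\|^2$, the objective equals $\|3u-\bar p\|^2$ plus a convex function of $\nu$. Hence $V+6\|u\|^2$ is convex. Also $V-3\|u\|^2$ is concave, as a minimum of affine functions. So $V$ has a 12-Lipschitz gradient, which equals $6(u-\bar p)$ at any minimizer.

The bound on values is immediate. A function with 24-Lipschitz gradient and oscillation at most $\eta$ has gradient norm at most $\sqrt{48\eta}$.

(b) Put $\phi(t)=t-1+e^{-t}$, so that $|\Gamma(v,w)-\phi(|vw|)|\le\eta$. Fix a minimizer $\nu$ and let
$$\Psi(v)=2\int\phi(|vw|)\,d\nu(w),\qquad \operatorname{ht}(v)=(|ov|-r)_+.$$
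Along geodesics in $B(o,4)$, $\Psi$ is $2e^{-8}$-strongly convex and $\operatorname{ht}$ is convex. By first-order optimality, $\nu$ is supported on minimizers of
$$U(v)=-6\langle u-\bar p,p(v)\rangle+2\int\Gamma(v,w)\,d\nu(w)+\operatorname{ht}(v).$$

If $V(u)\le5b$, then $3\|u-\bar p\|^2+\int\operatorname{ht}d\nu\le6b$. Thus $U=\Psi+\operatorname{ht}+\text{const}+O(\sqrt b)$. Comparing two support points with their midpoint shows that the support has diameter $O(b^{1/4})$. On the support, therefore, $\operatorname{ht}=O(b^{1/4})$ and $\|u-p(v)\|=O(b^{1/8})$. Take $b$ small.

(c) Write $o(1)$ for quantities tending to zero uniformly as $\theta\to0$. Choose $v_z\in B(o,1)$ with $\|z-p(v_z)\|\le\theta$, and put $\alpha=\lambda'/(6\lambda+\lambda')$. The hypothesis gives
$$u-\bar p=\alpha(p(v_z)-\bar p)+o(1).\tag{3}$$
By polarization and faithfulness,
$$U=3\alpha m+\Psi+\operatorname{ht}+\text{const}+o(1),\qquad m(v)=|vv_z|-\int|vw|\,d\nu(w).$$
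Neither $m$ nor $\operatorname{ht}$ increases when $v$ moves toward $v_z$.

Let $v_0$ minimize $\Psi$. For a support point $w$, let $w^\circ$ be its projection onto the geodesic $[v_0,v_z]$. This point lies on both $[w,v_0]$ and $[w,v_z]$. Therefore
$$0\ge U(w)-U(w^\circ)\ge e^{-8}|ww^\circ|^2-o(1),$$
and $|ww^\circ|=o(1)$.

Let $v_t\in[v_0,v_z]$ be at distance $t$ from $v_0$, and let $\bar a=\int|v_0w^\circ|\,d\nu(w)$. The function $\phi(|\cdot|)$ has a 1-Lipschitz derivative, and $\phi'(a)\ge e^{-8}a$ on $[0,8]$. Hence
$$0\le\Psi(v_t)-\Psi(v_0)\le-2e^{-8}\bar a\,t+t^2+o(1).$$
Taking $t=e^{-8}\bar a$ gives $\bar a=o(1)$. Thus $\int|v_0w|\,d\nu=o(1)$ and $\bar p=p(v_0)+o(1)$.

Since $3\alpha m+\Psi+\operatorname{ht}$ is $O(1)$-Lipschitz, $v_0$ minimizes it up to $o(1)$. Comparison with $v_t$ now yields
$$6\alpha t+\min\{t,\operatorname{ht}(v_0)\}\le t^2+o(1)\qquad(0\le t\le|v_0v_z|).$$
The choice $t=\min\{\operatorname{ht}(v_0),1/2\}$ gives $\operatorname{ht}(v_0)=o(1)$. The choice $t=\min\{\alpha,|v_0v_z|\}$ shows that this minimum is also $o(1)$. By (3), $u=p(v_0)+o(1)$, which proves (c). ∎

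Put $\theta_1=\omega(11\sqrt\eta)$ and $\theta_2=\theta_1+11\sqrt\eta$. Fix $\eta\le b/10$ so small that
$$\theta_2\le1/10,\qquad 3\omega(\theta_2)^2<b.\tag{4}$$
In particular, $3\theta_1^2<b$.

**Lemma 2 (moving the center).** *Let $o,o'$ lie on one edge at distance $h$. Let $W\ge2$ and $Wh\le\eta\ell$, and let $p$ be $\ell$-faithful on $B(o,5\ell)$. For $1\le a\le W$, put*
$$V_a=\min\{V_{o,\ell+ah},4b\},\qquad V'_a=\min\{V_{o',\ell+ah},4b\}.$$
*One can alter $V_1$ and $V_W$ so that, in a neighborhood of each point, the resulting list is a permutation of $(V'_a)$.*

*Proof.* Let $\mathcal U$ be the open set where one of the $2W$ untruncated functions is below $4.5b$. On $\mathcal U$, all of them are at most $5b$. Indeed, by Lemma 1(b) the minimizer for that function is feasible for all, and its cost changes by at most $2\eta$.

For $u\in\mathcal U$, all minimizers are therefore supported in
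$$\mathcal A(u)=\{v\in B(o,3\ell):\|u-p(v)\|<1/5\},$$
a set of diameter at most $\ell/5$. If $\mathcal A(u)$ leaves $B(o,\ell/2)$, it lies on one side of $[o,o']$. Then $|o'v|=|ov|\pm h$ on $\mathcal A(u)$, with a common sign. This defines disjoint open sets $\mathcal U_\pm$ on which $V'_{a\pm1}=V_a$.

Every other point has a neighborhood on which all $2W$ truncated functions agree. Either all equal $4b$ there, or all minimizers lie in $B(o,\ell/2)$, where the last term of the objective vanishes for both centers.

Replace $V_W$ by $V'_1$ on $\mathcal U_+$, and $V_1$ by $V'_W$ on $\mathcal U_-$. ∎

### B.2 A hierarchy of random trees

Fix integers $k\ge3$ and $I\ge1$, and integer scales $\ell_0\le\dots\le\ell_I$ with $\ell_i\le k\ell_{i-1}$. From now on, $C$ and $O(\cdot)$ may depend on $k$ unless they are called absolute. The integers $A,K,N$ are fixed in Lemma 3.

A *code at scale $\ell$* is a random map $\xi:\mathbb T\to[0,\ell^{-1/2}]^{A\ell}$. Assign a uniform corner of the cube to one vertex. Across each edge, flip one independent uniform coordinate, and interpolate linearly. Note that $\|\xi\|\le\sqrt A$.

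A *contraction* is a random map $\pi$ into another copy of $\mathbb T$, whose edges are divided into $k$ equal pieces. Send one directed edge to a uniform directed piece of a fixed edge. Extend outward, sending each new vertex to a uniform neighbor of its parent's image in the subdivided tree. Interpolate linearly.

Simple random walk is reversible, and the uniform law on directed pieces, modulo automorphisms, is stationary. So, up to automorphisms of the target, the law of $\pi$ does not depend on the starting directed edge, and each path maps to a simple random walk.

A *call of level $i$* is a copy of $\mathbb T$ with a code at scale $\ell_i$. For $i\ge1$, it also has $K$ children, which are calls of level $i-1$, and a contraction $\pi_j$ into each child. All these objects are independent. Up to isomorphisms of its descendants, the law of a call is invariant under automorphisms of its tree.

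Take a root call of level $I$. A vertex $o$ of its tree determines a *center* in every descendant by applying the contractions. When $o$ crosses an edge, each center at level $i$ moves within one edge by exactly
$$h_i=k^{i-I}.$$

Consider a call of level $i\ge1$, with code $\xi$ and children's codes $\xi_j$. Set $\ell^*=k^2\ell_{i-1}/(0.9\eta)$ and
$$P=\sqrt{\eta/K}\,(\xi_j\circ\pi_j)_{j\le K}.$$
For $0\le t\le N$, interpolate between $P$ and $\xi$:
$$p_t=\sqrt{1-t/N}\,P\oplus\sqrt{t/N}\,\xi,\qquad \frac1{\ell_{(t)}}=\frac{1-t/N}{\ell^*}+\frac{t/N}{\ell_i}.$$

**Lemma 3.** *One can choose $K=C_0k^2$, with $C_0$ absolute, and $A,N$ depending only on $k$, as follows. If $\ell_0\ge CI$, then with probability at least $0.99$ every call, with its center $o$, has these properties.*

*(a) Its code is $\ell_i$-faithful on $B(o,6k^2\ell_i/\eta)$.*

*(b) If $i\ge1$, each $p_t$ is $\ell_{(t)}$-faithful on $B(o,5\ell^*)$. Every point in the core of $p_{t-1}$ is within $3\sqrt\eta$ of the core of $p_t$.*

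We call the root vertex *good* when these properties hold.

*Proof.* (a) Write $\ell=\ell_i$ and $D=18k^2/\eta$. There are $e^{O(\ell)}$ relevant paths between vertices, each of length at most $D\ell$. On a fixed path, at least $\eta\ell/4$ edges repeat an earlier coordinate with probability at most $2^{D\ell}(D/A)^{\eta\ell/4}$. Otherwise, the Hamming distance between the endpoints is within $\eta\ell/2$ of the path length. Points inside edges add $O(1/\ell)$ to the faithfulness error. For large $A$, the failure probability is at most $e^{-\ell}$.

(b) Now write $\ell=\ell_{i-1}$. Let $X_s$ be simple random walk on the subdivided tree. Let $\mathsf b$ be a height function increasing at unit speed away from a fixed end. Let $a_s\in[0,1]$ be the position of $X_s$ on its edge. Checking branch vertices and subdivision vertices separately shows that
$$Y_s=\mathsf b(X_s)-0.9\,a_s(1-a_s)-0.9\,s/k^2$$
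is a martingale, with increments at most $3/k$.

Put $Z=\max_{s\le t}|Y_s-Y_0|$. The walk visits the lowest point of the geodesic $[X_0,X_t]$, so
$$\bigl|\,|X_0X_t|-0.9\,t/k^2\bigr|\le3Z+1.$$
For $t\le12k^2\ell/\eta$, the maximal Azuma inequality gives $\mathbb Ee^{c_0Z^2/\ell}\le2$, with $c_0>0$ absolute. For $K$ independent walks,
$$\mathbb P\Bigl(\frac1K\sum_jZ_j>\ell/10\Bigr)\le2^Ke^{-c_0K\ell/100}.$$

The logarithm of the number of vertex pairs in $B(o,5\ell^*+1)$ is at most an absolute constant times $k^2\ell$. For large $C_0$, except with probability $e^{-\ell}$, all $v,w\in B(o,5\ell^*)$ therefore satisfy
$$\Bigl|\frac1K\sum_j|\pi_j(v)\pi_j(w)|-0.9\,|vw|/k^2\Bigr|\le\ell/2.$$
Together with (a) for the children, this makes $P$ $\ell^*$-faithful. Faithfulness of $p_t$ follows by taking convex combinations of squared distances.

Choose $N\ge2A/\eta$ so large that $\ell_{(t)}\ge(1-\eta)\ell_{(t-1)}$. Projecting $v\in B(o,\ell_{(t-1)})$ onto $B(o,\ell_{(t)})$ moves $p_{t-1}(v)$ by at most $\sqrt{2\eta}$. Also $\|p_t-p_{t-1}\|\le\sqrt{2A/N}\le\sqrt\eta$. This proves the claim about cores.

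Finally, take a union bound over at most $2K^I$ calls. ∎

### B.3 The objective

**Variables.** All calls of level $i\in\{1,\dots,I\}$ share the following variables:

- input registers $u_1,\dots,u_K\in\mathbb R^{A\ell_{i-1}}$;
- scalar flags $s_1,\dots,s_K$;
- scratch registers $y_0,\dots,y_{N-1}\in\mathbb R^{KA\ell_{i-1}}\oplus\mathbb R^{A\ell_i}$.

The output register of the $j$th child is $u_j$. The root has an output register $u_{\rm top}\in\mathbb R^{A\ell_I}$, assigned to level $I+1$. The optimization variable $x$ lists $\Lambda^i$ times each variable of level $i$, for a constant $\Lambda$ chosen below. Its dimension is $O(I\ell_I)$.

**Profiles.** Fix smooth scalar functions with absolute bounds on their first two derivatives:

- $\chi(z)=z$ for $z\le3b$, $\chi$ is constant for $z\ge4b$, and $0\le\chi'\le1$;
- $\beta$ increases from $0$ on $z\le b$ to $1$ on $z\ge2b$;
- $|\psi|\le3$, $0\le\psi'\le1$, and $\psi'=1$ on $[-2,2]$;
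- $\iota$ increases from $0$ on $z\le0.6$ to $1$ on $z\ge0.7$.

Let $H(0)=0$ and $H'(z)=\max\{-2,\min\{z,2\}\}$. Put $\beta_0=\sqrt\eta/(6\sup|\beta'|)$ and $\bar r=\sqrt A+1$. Let $\varphi$ be a smooth radial cutoff, equal to $1$ up to radius $\bar r+2$ and to $0$ beyond $\bar r+3$. Define a coupling and gates by
$$Q(u,z)=\varphi(u)\varphi(z)\bigl(\|u\|^2-2\langle u,z\rangle\bigr),$$
$$g_j(s)=\iota(s_j)\prod_{j'<j}\iota(1-s_{j'})\quad(j\le K),\qquad g_{K+1}(s)=\prod_{j\le K}\iota(1-s_j).$$
The gates have disjoint closed supports.

Let $W=\lfloor\eta\ell_I\rfloor$. Consider a call of level $i$ with center $o$. If $p$ is its code or one of its maps $p_t$, with corresponding scale $\ell$, set
$$\bar\chi_p=\frac1W\sum_{a=1}^W\chi(V_{o,\ell+ah_i}),\qquad \bar\beta_p=\frac1W\sum_{a=1}^W\beta(V_{o,\ell+ah_i}).$$
These radii are admissible because $Wh_i\le\eta\ell_i\le\eta\ell$.

**Solvers.** A call of level $0$ with output $u$ has solver $S=\zeta Q(u,\xi(o))$. For a higher call, write $y_{-1}=\sqrt{\eta/K}(u_1,\dots,u_K)\oplus0$ and $y_N=0\oplus u$. If $S_j$ are its children's solvers, define
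$$
\begin{aligned}
S={}&\sum_{j\le K}\bigl[\bar\chi_{\xi_j}(u_j)-\beta_0\psi(s_j)\bar\beta_{\xi_j}(u_j)\bigr]+\frac1N\sum_{t<N}\bar\chi_{p_t}(y_t)\\
&+\frac1\Lambda\sum_{j\le K}g_j(s)S_j+g_{K+1}(s)\sum_{t=0}^N\zeta^{t+1}Q(y_t,y_{t-1}).
\end{aligned}
$$
The flags record which inputs are missing. The gates run the child for the first missing input. Once all inputs are present, the couplings carry the result to the output.

The full objective is
$$
\begin{aligned}
F_o={}&\Lambda^{I+1}\bar\chi_\xi(u_{\rm top})+\Lambda^IS_{\rm root}\\
&+\sum_{\text{registers }u}\Lambda^{\operatorname{level}(u)}H\bigl((\|u\|-\bar r)_+\bigr)+\beta_0\sum_{\text{flags }s}\Lambda^{\operatorname{level}(s)}H(s),
\end{aligned}
$$
where $\xi$ is the root's code. We call the last two sums the confinement.

For small $\zeta$ and $\Lambda\ge5$, induction gives $|S|\le5K$. Choose $\Lambda$ to be a large absolute multiple of $K$, so that $5K\sup|\iota'|/\Lambda\le\beta_0/8$. Then choose $\zeta$ sufficiently small in terms of $k$, and put $\tau_0=\zeta^{N+2}$. None of these constants depends on $I$.

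**Lemma 4.** *Suppose $o$ is good.*

*(a) $F_o$ is $O(I)$-Lipschitz and $O(I)$-smooth in $x$, and $F_o(0)-\inf F_o=O(\Lambda^I)$.*

*(b) If $\|\nabla F_o(x)\|\le\tau_0$, then $u_{\rm top}$ is within $1/10$ of $\xi(B(o,\ell_I))$.*

*Proof.* (a) Expand the recursion. A term of weight $\Lambda^i$, including its gates, involves $O(1)$ variables from each level $i'\ge i$ and none from lower levels. Differentiating at level $i'$ contributes a factor $\Lambda^{-i'}$. By Lemma 1 and a geometric sum, the term is $O(1)$-Lipschitz and $O(1)$-smooth. Near any point, at most one call per level contributes, so there are $O(I)$ terms. The gap bound follows from $|S|\le5K$, since the confinement is nonnegative and vanishes at $0$.

(b) Every register has norm at most $\bar r+1$. Beyond this radius its tubes are constant, its confinement gradient has norm at least $1$, and its couplings contribute only $O(\zeta)$.

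A call is *active* if all gates above it equal $1$ near $x$. The root is active. A register is *solved* if it is within $\theta_1$ of its core, and *far* if all its $W$ tube values exceed $2b$.

*Step 1: the top register, and each input or scratch register of an active call, is solved or far.* If one tube value is at most $2b$, all are below $3b$. Thus $\chi'=1$ and the confinement vanishes. The flag term contributes at most $\sqrt\eta/2$ to this register's gradient, and the couplings contribute $O(\zeta)$. Lemma 1(a) gives $\|\nabla V_{o,\ell}\|\le11\sqrt\eta$. Apply Lemma 1(c) with $\lambda'=0$.

*Step 2: the flags of an active call are correct.* Near $x$, $\bar\beta_{\xi_j}(u_j)$ equals $0$ for a solved input and $1$ for a far input. The gradient in $s_j$ and the choices of $\Lambda,\zeta$ give
$$|H'(s_j)-\psi'(s_j)\bar\beta_{\xi_j}(u_j)|\le1/4.$$
Hence $|s_j-\bar\beta_{\xi_j}(u_j)|\le1/4$. Exactly one gate equals $1$ near $x$, and the others vanish. It is $g_j$ if $u_j$ is the first far input, and $g_{K+1}$ if all inputs are solved.

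*Step 3: the top register is not far.* Suppose it is. Starting at the root, pass to the child with the first far output for as long as one exists. We reach an active call whose output is far, and which either has level $0$ or has only solved inputs. Its output receives gradient only from its own tubes, its confinement, and this call's last coupling.

At level $0$, let $u$ be the output, $z=\xi(o)$, and $t=0$. At a higher level, each solved input satisfies $\|u_j-\xi_j(\pi_j(o))\|\le2$, so $\|y_{-1}-p_0(o)\|\le2\sqrt\eta$. In that case, let $u=y_t$ be the first far register among $y_0,\dots,y_N$, and let $z$ be the projection of $y_{t-1}$ onto that register's space. By Lemma 3(b), in every case $z$ is within $\theta_2$ of the core belonging to $u$.

The coupling to $z$ contributes $\lambda'(u-z)$ to the gradient, where $\lambda'\ge2\zeta^{t+1}/\Lambda$. The next coupling, if there is one, contributes $O(\zeta^{t+2})$. Together with $\tau_0$, this is at most $\sqrt\eta\,\lambda'$. The tubes contribute $\lambda\nabla V_{o,\ell}(u)$ for some $\lambda\ge0$, up to an error of $10\sqrt\eta\,\lambda$.

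If $\|u\|>\bar r$, then $\lambda=0$, and the coupling to $z$ and the confinement have total radial component at least $\lambda'/2$. This is impossible. Otherwise the confinement vanishes, and Lemma 1(c) applies with $\theta=\theta_2$. By (4), all tube values at $u$ are below $b$, contradicting that $u$ is far. ∎

### B.4 Adjacent vertices give similar data

**Lemma 5.** *Let $o,o'$ be adjacent good vertices.*

*(a) Everywhere, $\|\nabla F_o-\nabla F_{o'}\|=O(I/\ell_I+k^{-I}\ell_0^{-1/2})$.*

*(b) Suppose $\ell_i=k^i\ell_0$ and $\ell_0=O(I)$. Then*
$$F_o=F_*+\frac1W\sum_{a=1}^{n_0}T_a,\qquad n_0=O(IW),$$
*where $F_*$ depends on neither $o$ nor the random trees. It is $O(I)$-Lipschitz and $O(I)$-smooth, and each $T_a$ is $O(\sqrt I)$-Lipschitz and $O(\sqrt I)$-smooth.*

*The lists $(T_a)$ for $o$ and $o'$ can be replaced by two lists differing in at most $q$ entries, where $q=\Theta(I)$. The replacement preserves these bounds and each list's multiset of gradients at every point.*

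*Proof.* For each register and each $a\le W$, collect the gated tube terms with the $a$th radius, over all calls that use the register. The calls have disjoint closed gate supports, so this function is $O(1)$-Lipschitz and $O(1)$-smooth.

Apply Lemma 2 separately to each call. Only the functions indexed by $1$ and $W$ change, and locally the result is a permutation of the list for $o'$. There are $O(I)$ registers. Thus the tube terms change $O(I)$ entries, and they change $\nabla F_o$ by $O(I/W)$.

The only other terms depending on the instance are the gated terms $-2\zeta\varphi(u)\langle u,\xi(o)\rangle$ at level $0$. When the center moves, $\xi(o)$ changes by $k^{-I}\ell_0^{-1/2}$ in one coordinate. This proves (a).

For (b), the vector $k^I\sqrt{\ell_0}\,\xi(o)$ has integer entries between $0$ and $k^I$. Write it as a sum of $A\ell_I$ vectors, each zero or a standard basis vector. Moving the center changes one element of this multiset.

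Use these summands to split the level-$0$ terms into $A\ell_I$ functions. After multiplication by $W$, their Lipschitz and smoothness constants are $O(Wk^{-I}\ell_0^{-1/2})=O(\sqrt I)$. The gate supports are disjoint, so we may order the summands separately in each call. Put the changing summand first. Then only one of these functions changes. ∎

### B.5 A private algorithm cannot locate the center

**Lemma 6.** *No randomized rule, depending only on the isomorphism class of the root call with its center, has both of the following properties.*

1. *At every good $o$, its output satisfies $\|\nabla F_o\|\le\tau_0$ with probability at least $2/3$.*
2. *Its output laws at adjacent good vertices satisfy (2).*

*Proof.* Let the rule return nothing at vertices that are not good. To *decode an output at $o$*, choose a uniform vertex from
$$\{v\in B(o,3\ell_I):\|u_{\rm top}-\xi(v)\|\le1/5\},$$
if this set contains one. Suppose $o$ is good and the output satisfies $\|\nabla F_o\|\le\tau_0$. By Lemma 4 and faithfulness, the set contains a vertex, and it is unchanged if we decode at a neighbor of $o$.

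Fix $o$, draw the root call, and let $o'$ be an independent uniform neighbor of $o$. Any vertex is closer to $o'$ than to $o$ for at most one choice of $o'$. Thus the output at $o$, decoded at $o$, is closer to $o'$ with probability at most $1/20$.

It follows that, with probability at least $2/3-0.02-1/20>1/2$, both vertices are good and the output at $o$, decoded at $o'$, is closer to $o$.

The law of the call is invariant under an automorphism exchanging $o$ and $o'$. So the output at $o'$, decoded at $o'$, is closer to $o$ with probability at most $1/20$. Apply (2) conditionally on the call and $o'$, and average. This gives $1/2<e/20+1/5$, a contradiction. ∎

## C Rates

Since $\Lambda$ is an absolute multiple of $k^2$, we can fix $k=k(\gamma)$ with $2\Lambda\le k^{2/(1-\gamma)}$. Rescale every function $F$ to
$$\frac{a^2}{L'}F\Bigl(\frac{L'x}{a}\Bigr),\qquad a=\frac\tau{\tau_0},\quad L'=\frac L{CI}.\tag{5}$$
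This multiplies gradients by $a$ and smoothness constants by $L'$. By Lemma 4, the rescaled $F_o$ is $L$-smooth, with gap $O(I\Lambda^I\tau^2/L)$. It therefore satisfies Assumption 1 whenever
$$k^I\le\kappa^{1-\gamma}/C.\tag{6}$$
Functions are constant in unused coordinates. Constants in the theorem statements are taken larger than those arising below.

### C.1 Proof of Theorem 1

Take $\ell_0=\Theta(I)$ as in Lemma 3, and $\ell_i=k^i\ell_0$. Then $W=\Theta(Ik^I)$, and the dimension used is $O(I^2k^I)$. We will choose $I\le\log d$, so that $J=\lfloor1/(q\varepsilon)\rfloor\ge1$.

Form a dataset with $J$ copies of each function
$$F_*+\frac n{JW}T_a,$$
and fill the remaining entries with $F_*$. This is possible when $n\varepsilon\ge CW$. The mean is $F_o$. Before rescaling, the centered variance is at most
$$\frac{Jn_0}{n}\Bigl(\frac n{JW}\Bigr)^2O(I)=O\Bigl(\frac{I^2n\varepsilon}{k^I}\Bigr).$$
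After rescaling, Assumption 2 holds if $k^I\ge Cn\varepsilon\log^2d/R$. Let $I$ be the least positive integer with this property.

Suppose the claimed lower bound fails. Then $I\le\log d$, the dimension used is at most $d$, and (6) holds. Moreover,
$$W=O(1+n\varepsilon\log^3d/R),$$
so the standing assumptions give $n\varepsilon\ge CW$.

By Lemma 5(b), the datasets at adjacent good vertices can be replaced by datasets differing in at most $qJ\le1/\varepsilon$ entries, without changing any multiset of gradients. The replacement leaves an anonymous mechanism's output laws unchanged, so these laws satisfy (2). Accuracy now contradicts Lemma 6. ∎

### C.2 Proof of Theorem 2

*The threshold cannot be small.* Let $\phi_0'(z)=\max\{-7\tau,\min\{Lz,7\tau\}\}$ and
$$p=\lceil36n/R\rceil/n\le37/\min\{R,n\}.$$
Consider losses $\phi_0(x_1)+t_ix_1$. Set $t_i=3\tau/p$ on $pn$ examples and $t_i=0$ on the others. Form a second dataset using $6\tau/p$ instead.

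Both datasets have variance at most $36\tau^2/p\le\sigma^2$ and gap at most $18\tau^2/L$. Their gradients differ by $3\tau$ everywhere, so no output is accurate for both. Their clipped fields coincide if $c\le3\tau/p-7\tau$. Accuracy therefore requires
$$c\ge\tau\min\{R,n\}/C.\tag{7}$$

*The threshold cannot be large.* Put $m=\min\{d,\sqrt d\,\kappa^{1-\gamma}\}$. Take all scales equal to $\lfloor d/(C\log d)\rfloor$, and let $I$ be largest with $k^I\le m/(C\sqrt d)$. The dimension constraint and (6) hold. Lemma 5(a) gives
$$\|\nabla F_o-\nabla F_{o'}\|=O(\log^2d/m).$$

Use $n$ copies of $F_o$ as the dataset. Replace $J=\lfloor1/\varepsilon\rfloor$ copies by $F_o+(n/J)(F_{o'}-F_o)$. The new mean is $F_{o'}$. After rescaling, every gradient involved has norm at most $C\tau(\log d+n\varepsilon\log^2d/m)$.

If $c$ exceeded this quantity, clipping would be inactive. An averaged mechanism would then treat the altered dataset exactly as $n$ copies of $F_{o'}$. Thus (2) would hold, contradicting Lemma 6.

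Combining this with (7) gives
$$\min\{R,n\}\le C(\log d+n\varepsilon\log^2d/m).$$
The standing assumptions absorb the first term. Since $m\ge\sqrt d$ and $\varepsilon\le1$, the minimum cannot equal $n$. It equals $R$, which proves the theorem. ∎

### C.3 Proof of Corollary 1

(i) Choose $\tau$ so that $R=2Cn\varepsilon\log^4d/d$. The hypothesis gives $\kappa^2\ge d^{2+\gamma}$. Theorem 1, with $\gamma/(2+\gamma)$ in place of $\gamma$, rules out this accuracy and hence every smaller one.

(ii) Use the datasets of Appendix C.1 with $k^I=\Theta(d/\log^2d)$, choosing $k$ so that $\Lambda^I\le d^{2+\gamma}$. Every loss, including those in the replacement datasets, has Lipschitz and smoothness constants at most
$$O\bigl(I+\sqrt I\,n/(JW)\bigr)\le\Xi:=Cn\varepsilon\log^3d/d.$$
In (5), take $a=G/\Xi$ and $L'=L_1/\Xi$ instead. Every loss becomes $G$-Lipschitz and $L_1$-smooth. The gap is $O(\Lambda^IG^2/(L_1\Xi))\le\Phi_0$. Lemma 6 now rules out accuracy $\tau_0G/\Xi$. ∎
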